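\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remarque}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\tran}{\mathsf{T}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Instability in a seasonal Lotka-Volterra system]{Onset of extensive instability in a seasonal Lotka-Volterra system with pairwise correlated interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

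\begin{document}

\begin{abstract}
We study the Lotka-Volterra (LV) system with time-dependent growth rates
$$
\dot x_k=x_k\big(r_k(t)-x_k+(B\x)_k\big),\quad 1\le k\le n,\qquad B=\frac{A}{\alpha\sqrt n}+\frac\mu n\one\one^\tran,
$$
where $A$ is a Gaussian elliptic matrix with correlation $\rho\in(-1,1)$, the parameters are fixed and $n\to\infty$. For a constant community matrix, the bulk of the spectrum is stable when $\alpha>1+\rho$, so predator-prey correlations ($\rho<0$) are stabilizing. We prove that, in the worst case over environments, $\rho$ has to be replaced by $|\rho|$. All statements hold with probability tending to one.

Over all environments and all positive solutions with bounded mean-square abundance, the largest rate of volume expansion is $o(n)$ if $\alpha>1+|\rho|$, and of order $n$ if $\alpha<1+|\rho|$.

We then take parameters for which the Takeuchi-Adachi criterion gives a globally stable equilibrium at $\rr=\one$, with a proportion $\phi$ of survivors, and add a periodic forcing of mean zero. If $\alpha>(1+|\rho|)\sqrt\phi$, the attractor has Hausdorff dimension $o(n)$, uniformly over forcings of given period and bounded mean-square amplitude. If $\alpha<(1+|\rho|)\sqrt\phi$, which occurs for sufficiently negative $\rho$, some such forcing, depending on $B$, produces an attractor of dimension of order $n$. So does a sinusoidal forcing independent of $B$, with a large $n$-dependent amplitude. Almost no solution then converges to a cycle having the period of the forcing.
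\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Lotka-Volterra system with time-dependent growth rates}
We describe the abundances $\x(t)=(x_k(t))_{k\in[n]}$ of $n$ interacting species by
\begin{equation}\label{eq:LV}
\dot x_k=x_k\big(r_k(t)-x_k+(B\x)_k\big),\qquad k\in[n]=\{1,\dots,n\}.
\end{equation}
The continuous function $\rr(t)=(r_k(t))$ is called the \emph{environment}. The theory of large random LV systems mostly takes it constant. Growth rates, however, follow the seasons, and different species peak at different times. We ask how much of the stability of a large community survives this.

\subsection*{Random elliptic model and known thresholds}
Throughout,
\begin{equation}\label{eq:model}
B=W+\frac\mu n\one\one^\tran,\qquad W=\frac{A}{\alpha\sqrt n},\qquad M=I-B .
\end{equation}
The entries of $A$ are jointly Gaussian and $\mathcal N(0,1)$. The diagonal entries and the pairs $(A_{ij},A_{ji})$, $i<j$, are independent, and $\E A_{ij}A_{ji}=\rho$. The parameters $\rho\in(-1,1)$, $\alpha>0$ and $\mu\in\R$ do not depend on $n$.

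Three thresholds are attached to this model in a constant environment.
\begin{itemize}
\item By the elliptic law \cite{NO}, the bulk spectrum of $B-I$ is stable when $\alpha>1+\rho$. This is the form given by Allesina and Tang \cite{AT} to the criterion of May \cite{May}.
\item Clenet, El Ferchichi and Najim \cite{CEN} obtain from the Takeuchi-Adachi criterion \cite{Tak} a globally stable equilibrium on the set
$$
\mathcal A=\Big\{(\rho,\alpha,\mu):\ \alpha>\sqrt{2(1+\rho)},\ \ \mu<\tfrac12+\tfrac12\sqrt{1-2(1+\rho)/\alpha^2}\Big\}.
$$
\item Bunin \cite{Bunin} and Galla \cite{Galla} predict that for $\rr=\one$ the equilibrium phase ends at $\alpha=(1+\rho)/\sqrt2$. They also predict the proportion $\phi$ of survivors. On $\mathcal A$, their description of the equilibrium was proved by Gueddari, Hachem and Najim \cite{GHN}, after the symmetric case \cite{AHMN}.
\end{itemize}
All three thresholds tend to $0$ as $\rho\to-1$. This is the precise content of the principle that predator-prey interactions stabilize large communities.

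\subsection*{Presentation of the main results}
We show that this principle depends on the environment being constant. We measure instability on the scale $n$: it is \emph{extensive} when it involves a positive proportion of the directions.

\subsubsection*{Arbitrary environments}
Theorem \ref{th:general} shows that extensive instability, along some solution with bounded mean-square abundance in some environment, appears exactly at $\alpha=1+|\rho|$. By this measure, predator-prey correlations are as destabilizing as mutualistic or competitive ones, and the most robust communities have $\rho=0$.

\subsubsection*{Seasonal forcing of a globally stable equilibrium}
Let $(\rho,\alpha,\mu)\in\mathcal A$ and add to $\rr=\one$ a periodic forcing of mean zero. The surviving species and their average abundances do not change. Theorem \ref{th:seasonal} shows that the largest dimension of the attractor, over forcings of bounded period and mean-square size, passes from $o(n)$ to order $n$ at
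$$
\alpha=(1+|\rho|)\sqrt{\phi}.
$$
This new boundary cuts through $\mathcal A$. Below it, Theorem \ref{th:sine} shows that a staggered sinusoidal forcing of large amplitude, chosen without knowledge of $B$, is enough to destabilize the system.

The mechanism is as follows. When species peak one after another, the linearized dynamics over one year is close to a Gauss-Seidel sweep for $M$. Such a sweep has the eigenvalue $-1$ when $I-B_<+B_>$ is singular, where $B_<$ and $B_>$ are the triangular parts of $B$. The matrix $B_<-B_>$ is elliptic with correlation $-\rho$. Succession thus reverses the sign of the correlation for perturbations that alternate from year to year. The work lies in showing that no environment does worse, and that the eigenvalues of the sweep, a non-normal matrix which depends on the equilibrium, do leave the unit disc.

\subsubsection*{Related work}
The classical stability theorems for periodic LV systems assume diagonal dominance \cite{Gop}, which here would require $\alpha$ of order $\sqrt n$. Seasonal period doubling is well known for one predator and one prey \cite{RMK}. For random matrices, \cite{Gibbs} studies the effect of constant abundances on stability, and \cite{EKR} treats linear equations with constant elliptic coefficients. The recent papers \cite{Ferraro,Nag} let the random matrix itself vary in time, and argue at a physical level of rigor. In \eqref{eq:LV} the interactions are fixed, and the time dependence of the Jacobian comes from the nonlinear solution. We have not found either of our thresholds in the literature, even as a prediction.

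Several tools are borrowed. The comparison of $\rho$ with $|\rho|$ through Isserlis' formula is adapted from the appendix of \cite{CEN}. Dimension estimates in an adapted metric go back to \cite{DO,LB}, the regularization of determinants by Gaussian noise to \cite{Sniady}, and the use of subharmonicity for Lyapunov exponents to \cite{Herman}.

\subsection*{Organisation of the article}
The results are stated in Section \ref{sec:main}. The upper bounds are proved in Section \ref{sec:stab} and the lower bounds in Section \ref{sec:instab}. Two auxiliary statements are proved in the appendices.

\subsection*{Notations}
``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$, all other parameters being fixed. We write $\langle \x^2\rangle=\frac1n\sum_kx_k^2$, and similarly for other functions of $\x$. For a matrix $X$, we denote by $s_1(X)\ge s_2(X)\ge\cdots$ its singular values, by $\|X\|$ and $\|X\|_F$ its spectral and Frobenius norms, and by $X_S$ its principal submatrix indexed by $S$. We set $|X|_q=(\frac1n\sum_is_i(X)^q)^{1/q}$, with the factor $\frac1n$ whatever the size of $X$. Constants $C,c>0$ do not depend on $n$ and may change from line to line.

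\section{Main results: expansion, attractors and seasonal instability}\label{sec:main}

Consider a solution of \eqref{eq:LV} with support $S$. A perturbation $\y$ of $(\log x_k)_{k\in S}$ obeys the linearized equation $\dot\y=-M_S\diag(\x(t))\y$. Almost surely every $M_S$ is invertible, and $\xi=M_S^{-1}\y$ solves
\begin{equation}\label{eq:lin}
\dot\xi=-\diag(\x(t))\,M_S\,\xi .
\end{equation}
Let $\Psi(t)$ be the propagator of \eqref{eq:lin}. If the solution is $T$-periodic, the eigenvalues $\lambda_i$ of $\Psi(T)$ are its \emph{multipliers}.

\subsection{Arbitrary environments}
The \emph{expansion rate} of a solution is
$$
\mathcal H(\x)=\limsup_{t\to\infty}\frac1t\sum_i\log^+s_i(\Psi(t)).
$$
It is the sum of the positive Lyapunov exponents when these exist. For a periodic solution it equals $\frac1T\sum_i\log^+|\lambda_i|$. Let $\mathcal R_n(K)$ be the set of componentwise positive solutions on $[0,\infty)$, in any environment, such that $\limsup_{t\to\infty}\frac1t\int_0^t\langle\x^2\rangle\le K$. The environment may depend on $B$.

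\begin{theo}[Threshold in an arbitrary environment]\label{th:general}
Let $B$ be given by \eqref{eq:model}.
\begin{enumerate}
\item If $\alpha>1+|\rho|$, then for all $K,\delta>0$, w.h.p.\ $\mathcal H(\x)\le\delta n$ for every $\x\in\mathcal R_n(K)$.
\item If $\alpha<1+|\rho|$, there are $K,c>0$ such that w.h.p.\ $\mathcal R_n(K)$ contains a periodic solution with $\mathcal H(\x)\ge cn$.
\end{enumerate}
\end{theo}

\subsection{Seasonal forcing of a globally stable equilibrium}
Let $(\rho,\alpha,\mu)\in\mathcal A$. By \cite[Proposition 2.3 and its proof]{CEN}, there are constants $\kappa,C_0>0$ such that the event
$$
\mathcal E=\{\|M\|\le C_0\ \text{ and }\ \y^\tran M\y\ge\kappa\|\y\|^2\ \text{for all }\y\}
$$
holds w.h.p. Put $h(\x)=\one-M\x$. On $\mathcal E$, the globally stable equilibrium $\x^*$ for $\rr=\one$ is the unique solution of
\begin{equation}\label{eq:LCP}
\x\ge0,\qquad h(\x)\le0,\qquad \x^\tran h(\x)=0 .
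\end{equation}
We denote its support by $S^*$. For $Z\sim\mathcal N(0,1)$, the equations of Bunin and Galla reduce to
\begin{equation}\label{eq:phi}
\phi=\PP(Z+\Delta>0),\quad q^2=\E\big[(Z+\Delta)^2\mid Z+\Delta>0\big],\quad \alpha=\sqrt\phi\,\Big(q+\frac\rho q\Big).
\end{equation}
They have a unique solution with $\Delta,q>0$ \cite[Lemma 3.4]{GHN}, and $|S^*|/n\to\phi$ in probability (Lemma \ref{lem:eq}).

A \emph{forcing} is a continuous $T$-periodic function $\f:\R\to\R^n$ with $\int_0^T\f=0$. We take $\rr(t)=\one+\f(t)$ and let $P:\x(0)\mapsto\x(T)$ be the period map. It acts on $\mathcal X=\{\x\ge0:\ x_k>0\text{ for all }k\in S^*\}$, which contains every positive initial condition.

\begin{prop}\label{prop:attr}
Almost surely on $\mathcal E$, for every forcing $\f$ there is a compact set $\Gamma_{\f}\subset\mathcal X$ with $P\Gamma_{\f}=\Gamma_{\f}$ which attracts every compact subset of $\mathcal X$. All its points have support $S^*$, and it contains a fixed point of $P$. Every solution starting in $\mathcal X$ has time average $\x^*$.
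\end{prop}

This is a version of Volterra's averaging principle, proved in Appendix \ref{app:attr}. Without forcing, the attractor $\Gamma_{\f}$ is the point $\x^*$. Let $\mathcal F_n(T,K)$ be the set of forcings of period $T$ with $\frac1T\int_0^T\langle\f^2\rangle\le K^2$.

\begin{theo}[Threshold under seasonal forcing]\label{th:seasonal}
Let $(\rho,\alpha,\mu)\in\mathcal A$.
\begin{enumerate}
\item If $\alpha>(1+|\rho|)\sqrt\phi$, then for all $T,K,\delta>0$, w.h.p.\ $\dim_H\Gamma_{\f}\le\delta n$ for every $\f\in\mathcal F_n(T,K)$.
\item If $\alpha<(1+|\rho|)\sqrt\phi$, there are $T,K,c>0$ such that w.h.p., for some $\f\in\mathcal F_n(T,K)$ depending on $B$, a $T$-periodic solution in $\mathcal X$ has at least $cn$ multipliers outside the closed unit disc. In particular $\dim_H\Gamma_{\f}\ge cn$.
\end{enumerate}
\end{theo}

\subsection{A destabilizing forcing that does not depend on the interactions}

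\begin{theo}\label{th:sine}
Let $(\rho,\alpha,\mu)\in\mathcal A$ with $\alpha<(1+|\rho|)\sqrt\phi$, and let
$$
r_k(t)=1+\Lambda\cos\Big(2\pi\Big(\frac tT-\frac kn\Big)\Big).
$$
There are $T_0,c>0$ and, for each $T\ge T_0$, a deterministic sequence $(\Lambda_n)$ such that w.h.p.\ the following holds for all $\Lambda\ge\Lambda_n$. There is exactly one $T$-periodic solution in $\mathcal X$, and it has at least $cn$ multipliers outside the closed unit disc. The attractor has dimension at least $cn$. For Lebesgue-almost every positive initial condition, the solution does not converge to any $T$-periodic solution.
\end{theo}

\subsection{Location of the threshold}\label{sec:location}
In \eqref{eq:phi}, $\phi$ and $q$ increase with $\Delta$, from the values $\frac12$ and $1$ at $\Delta=0$. The inequality $\alpha>(1+|\rho|)\sqrt\phi$ reads $q+\rho/q>1+|\rho|$. It always holds if $\rho\ge0$. If $\rho<0$, it is equivalent to $\alpha>\alpha_s(\rho)$, where $\alpha_s(\rho)$ is obtained by putting
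$$
q=\tfrac12\Big(1-\rho+\sqrt{(1-\rho)^2-4\rho}\Big)
$$
in \eqref{eq:phi}. Since $\phi>\frac12$, the unstable region contains the range $\sqrt{2(1+\rho)}<\alpha\le(1-\rho)/\sqrt2$, which is nonempty for $\rho<3-2\sqrt3$. Numerically, the curve $\alpha_s$ enters $\mathcal A$ near $\rho=-0.3$ and then moves in the direction opposite to the classical thresholds:
$$
\begin{array}{l|ccc}
\rho&-0.5&-0.7&-0.9\\ \hline
\text{end of the equilibrium phase, }(1+\rho)/\sqrt2&0.35&0.21&0.07\\
\text{boundary of }\mathcal A,\ \sqrt{2(1+\rho)}&1.00&0.77&0.45\\
\text{seasonal threshold, }\alpha_s(\rho)&1.44&1.66&1.88
\end{array}
$$

\begin{remarque}
Above the thresholds we do not exclude $o(n)$ unstable directions. Below them we do not claim that typical solutions are chaotic. We have no bound on $\Lambda_n$, and we do not know whether a forcing that is both bounded and independent of $B$ reaches the threshold.
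\end{remarque}

\section{Stability: Proof of Theorems \ref{th:general}(1) and \ref{th:seasonal}(1)}\label{sec:stab}

\subsection{Preliminary results}
Each strictly triangular part of $A$ is a conditional expectation of a matrix with i.i.d.\ $\mathcal N(0,1)$ entries, so its expected norm is at most $2\sqrt n$. Let $\mathcal N$ be the set of matrices whose diagonal and strictly triangular parts all have norm at most $3\sqrt n$. By Gaussian concentration \cite{BLM}, $A\in\mathcal N$ w.h.p. Also $\max_k|B_{kk}|\to0$ in probability.

The same argument applies to the principal submatrices indexed by intervals. Hence, for fixed $\theta\in(0,1]$, w.h.p.
\begin{equation}\label{eq:norms}
\begin{gathered}
B_S,\ W_S\text{ and their strictly triangular parts have norm at most }C\sqrt\theta\\
\text{whenever $S$ lies in an interval of length at most }\theta n .
\end{gathered}
\end{equation}

\begin{lemme}\label{lem:conc}
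Let $(g_j)$ be at most $e^{Cn}$ real functions on $\mathcal N$, bounded by $C$ and $o(n^{-1/2})$-Lipschitz for $\|\cdot\|_F$, uniformly in $j$. Then $\max_j|g_j(A)-\E[g_j(A)1_{A\in\mathcal N}]|\to0$ in probability.
\end{lemme}

\begin{proof}
Extend $g_j$ to all matrices with the same bound and Lipschitz constant. The matrix $A$ is a $\sqrt2$-Lipschitz image of a standard Gaussian vector. So any fixed deviation has probability $e^{-a_nn}$ with $a_n\to\infty$, and a union bound concludes.
\end{proof}

The next lemma is deduced from \cite{GHN} in Appendix \ref{app:eq}.

\begin{lemme}\label{lem:eq}
Let $(\rho,\alpha,\mu)\in\mathcal A$. Then $|S^*|/n\to\phi$ in probability. For every $\delta>0$ there is $t_0$ such that w.h.p.
$$
\frac1n\sum_{k\in S^*}\big|\log(1-e^{-t_0x_k^*})\big|\le\delta .
$$
In particular, w.h.p.\ at most $3\delta n$ indices satisfy $0<x_k^*\le1/t_0$.
\end{lemme}

We use the following consequence of the Krylov-Bogolyubov argument. If a continuous map preserves a compact set, and a continuous function has negative integral for every invariant probability measure, then its Birkhoff sums tend to $-\infty$ uniformly.

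\subsection{A bound valid for all abundance paths}
Fix $p\in(0,1]$ with $\alpha>(1+|\rho|)\sqrt p$. For $S\subset[n]$ and a measurable $d:[0,\tau]\to[0,R]^S$, let $\Psi_d$ be the propagator from $0$ to $\tau$ of
$$
\dot\xi=-\diag(d(t))(I-W_S)\xi .
$$
Shorter time intervals are included, by extending $d$ by zero. Given $m\ge1$ and $t_1>0$ with $mt_1\le\tau$, put $I_j=[(j-1)t_1,jt_1]$ and
$$
\omega_k=\sum_{j=1}^m\exp\Big(-\int_{I_j}d_k\Big),\qquad \omega(d)=\frac1n\sum_{k\in S}\omega_k .
$$

\begin{prop}\label{prop:paths}
There are constants $C_1$, $c_m$ and $\eps_m\to0$, depending only on $(\rho,\alpha,p)$, with the following property. For fixed $R,\tau,m,t_1$, w.h.p., for all $S$ with $|S|\le pn$ and all $d$,
$$
|\Psi_d|_6\le C_1\qquad\text{and}\qquad|\Psi_d|_2\le\eps_m+c_m\,\omega(d)^{1/2}.
$$
\end{prop}

The essential point is that the constants do not depend on $R$ or $\tau$.

\begin{proof}
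We first take $S$ and $d$ deterministic. Iterate the identity
$$
\xi_k(t)=e^{-\int_0^td_k}\xi_k(0)+\int_0^td_k(u)e^{-\int_u^td_k}(W_S\xi(u))_k\,du .
$$
This gives $\Psi_d=\sum_{\ell\ge0}\Psi^{(\ell)}$, with $\|\Psi^{(\ell)}\|\le(R\tau\|W\|)^\ell/\ell!$ and
$$
\Psi^{(\ell)}_{i_0i_\ell}=\sum_{i_1,\dots,i_{\ell-1}\in S}\pi(i_0,\dots,i_\ell)\,W_{i_0i_1}\cdots W_{i_{\ell-1}i_\ell}.
$$
The weight $\pi$ is a probability. Take independent Poisson clocks numbered $0,\dots,\ell$, with intensities $d_{i_0},\dots,d_{i_\ell}$, and run time backwards from $\tau$. Wait for clock $0$ to ring, then for clock $1$, and so on. Then $\pi$ is the probability that exactly $\ell$ of these waits are completed before time $0$ is reached. If $\ell<m$ and each clock $j$ rings during $I_{m-j}$, all $\ell+1$ waits are completed. Therefore
\begin{equation}\label{eq:pi}
0\le\pi\le1,\qquad\text{and}\qquad\pi(i_0,\dots,i_\ell)\le\sum_{j=0}^\ell\omega_{i_j}\quad\text{if }\ell<m .
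\end{equation}

Let $\overline W$ be defined like $W$, with correlation $\varrho=|\rho|$. By Isserlis' formula, the expectation of any product of entries of $W$ is bounded in absolute value by that of the same product for $\overline W$. Expanding the trace and using $\pi\le1$, we get
$$
\E|\Psi^{(\ell)}|_6^6\le\E\big|(\overline W_{S_0})^\ell\big|_6^6,\qquad S_0=[\lfloor pn\rfloor].
$$
The expected $*$-moments of $\overline W_{S_0}$ converge to those of $(\sqrt p/\alpha)\,\mathsf c$, where
$$
\mathsf c=\sqrt{\tfrac{1+\varrho}2}\,\mathsf s_1+i\sqrt{\tfrac{1-\varrho}2}\,\mathsf s_2
$$
and $\mathsf s_1,\mathsf s_2$ are free standard semicircular elements \cite{NS}. Hence $\E|\Psi^{(\ell)}|_6\le b_\ell+o(1)$, uniformly in $S$ and $d$, with $b_\ell=(\sqrt p/\alpha)^\ell\|\mathsf c^\ell\|$.

We recall why $\mathsf c$ has spectral radius at most $1+\varrho$. On the full Fock space, $\mathsf c=\mathsf a+\mathsf b$ is the sum of its creation and annihilation parts, with $\|\mathsf a\|=\|\mathsf b\|=1$ and $\mathsf b\mathsf a=\varrho$. So $1+\varrho z^2-z\mathsf c=(1-z\mathsf b)(1-z\mathsf a)$ is invertible for $|z|<1$. By Rouch\'e's theorem, every $\lambda$ with $|\lambda|>1+\varrho$ equals $z^{-1}+\varrho z$ for such a $z$. It follows that $\sum_\ell b_\ell<\infty$.

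For $\ell<m$, use the second bound of \eqref{eq:pi} on one of the two paths in $\E|\Psi^{(\ell)}|_2^2$. Set $\omega_k=0$ outside $S$ and extend the sums to $[n]$. The law of $\overline W$ is invariant under permutations of the species, so
$$
\E|\Psi^{(\ell)}|_2^2\le(\ell+1)\,\omega(d)\,\E|\overline W^\ell|_2^2\le C_\ell\,\omega(d).
$$
On $\mathcal N$ the factorial bound controls the tail of the series. Since $|\cdot|_2\le|\cdot|_6$, we obtain, uniformly in $S$ and $d$,
$$
\E|\Psi_d|_61_{\mathcal N}\le\sum_{\ell\ge0}b_\ell+o(1),\qquad
\E|\Psi_d|_21_{\mathcal N}\le\sum_{\ell\ge m}b_\ell+c_m\omega(d)^{1/2}+o(1).
$$

It remains to make these bounds simultaneous. Fix $\eta>0$. Each $d_k$ can be replaced by a step function $d'_k$, from a finite list independent of $n$, with $\sup_t|\int_0^t(d_k-d_k')|\le\eta$. Duhamel's formula and an integration by parts give $\|\Psi_d-\Psi_{d'}\|\le C(R,\tau)\eta$ on $\mathcal N$. Also $|\omega(d)-\omega(d')|\le2m\eta$.

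There are at most $e^{Cn}$ pairs $(S,d')$. For $q\in\{2,6\}$, the function $A\mapsto|\Psi_{d'}|_q$ is bounded and $O(n^{-1/2-1/q})$-Lipschitz on $\mathcal N$. Lemma \ref{lem:conc}, with $\eta$ small, gives the result with $C_1=1+\sum_\ell b_\ell$ and $\eps_m=\frac1m+\sum_{\ell\ge m}b_\ell$.
\end{proof}

\begin{remarque}
The proof, and hence Theorem \ref{th:general}(1), applies unchanged to the covariance profiles of \cite{CEN} if $|\rho_{ij}|\le\varrho$ for all $i<j$ and $\alpha>1+\varrho$.
\end{remarque}

\subsection{An adapted metric}
Abundances are only controlled in mean square, so we must truncate them. We compare the true and truncated equations in a metric built from the latter.

Fix $R,\tau\ge1$ and $\eps\in(0,1)$, and work on the event of Proposition \ref{prop:paths}, with $A\in\mathcal N$. Let $\x(t)$ be a solution with support $S$, $|S|\le pn$. Let $\Psi^R(v,t)$ be the propagator from $t$ to $v$ generated by $J_R=-\diag(\x\wedge R)(I-W_S)$, and set
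$$
Q(t)=\int_0^\tau e^{-2\eps u}\,\Psi^R(t+u,t)^\tran\Psi^R(t+u,t)\,du .
$$

\begin{lemme}\label{lem:metric}
For $1\le j\le|S|$,
$$
\log\|\wedge^j\Psi(t)\|\le\int_0^t\Big(\eps j-\frac{j^2}{2\tr Q(u)}+n\,e(u)\Big)du+C(n,R,\tau),
$$
where, with $C$ independent of $\eps,R,\tau$,
$$
e(u)=CRe^{-2\eps\tau}+C\eps^{-1/2}\big(R^{-1/6}+R^{1/2}n^{-5/6}\big)\big(1+\langle\x(u)^2\rangle\big).
$$
\end{lemme}

\begin{proof}
Integrating over $u\le1/R$ only, we see that $\|Q^{-1}\|\le CR$. Also $\|Q\|\le C(R,\tau)$, and Proposition \ref{prop:paths} gives $|Q^{1/2}|_6^2=|Q|_3\le C_1^2/(2\eps)$. Differentiation yields
$$
\dot Q+J_R^\tran Q+QJ_R=2\eps Q-I+e^{-2\eps\tau}\,\Psi^R(t+\tau,t)^\tran\Psi^R(t+\tau,t).
$$
Let $J=-\diag(\x)M_S$ be the generator of \eqref{eq:lin}. The logarithmic derivative of a $j$-dimensional volume, measured in the metric $Q$, is
$$
\tfrac12\tr\big(\Pi\,Q^{-1/2}(\dot Q+J^\tran Q+QJ)Q^{-1/2}\big)
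$$
for some orthogonal projection $\Pi$ of rank $j$. By Cauchy-Schwarz, $\tr\Pi Q^{-1}\ge j^2/\tr Q$. So this derivative is at most
$$
\eps j-\frac{j^2}{2\tr Q}+CnRe^{-2\eps\tau}+n\,|Q^{1/2}|_6\,|J-J_R|_{6/5}\,\|Q^{-1/2}\| .
$$
Now $J-J_R$ is the sum of $-\diag((\x-R)_+)(I-W_S)$ and a matrix of rank one with norm at most $|\mu|\langle\x^2\rangle^{1/2}$. Hence
$$
|J-J_R|_{6/5}\le CR^{-2/3}\langle\x^2\rangle^{5/6}+|\mu|\,n^{-5/6}\langle\x^2\rangle^{1/2}.
$$
Integrate in time and return to the Euclidean metric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}(1)]
Take $p=1$. Since $\sum_i\log^+s_i(\Psi)=\max_{j\ge0}\log\|\wedge^j\Psi\|$, Lemma \ref{lem:metric} gives, for all $\x\in\mathcal R_n(K)$,
$$
\frac{\mathcal H(\x)}n\le\eps+CRe^{-2\eps\tau}+C\eps^{-1/2}\big(R^{-1/6}+R^{1/2}n^{-5/6}\big)(1+K).
$$
Choose $\eps$ small, then $R$ large, then $\tau$ large.
\end{proof}

\subsection{Proof of Theorem \ref{th:seasonal}(1)}
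To obtain contraction, we need most survivors to be present in every time window of some length independent of $n$. Write $S=S^*$. Let $\nu$ be a $P$-invariant probability measure on $\Gamma_{\f}$. Start the solution from $\nu$ and shift time by an independent uniform variable in $[0,T)$. This gives a stationary process $(\x(t),\f(t))_{t\in\R}$. We denote its expectation, at fixed $B$, by $\mathsf E$.

\begin{lemme}\label{lem:window}
Given $T,K,\delta>0$, there is $t_1$ such that w.h.p., for all $\f\in\mathcal F_n(T,K)$ and all $\nu$,
$$
\mathsf E\langle\x(0)^2\rangle\le\frac{(1+K)^2}{\kappa^2},\qquad
\frac1n\sum_{k\in S}\mathsf E\exp\Big(-\int_0^{t_1}x_k\wedge1\Big)\le\delta .
$$
\end{lemme}

\begin{proof}
Stationarity of $\sum_kx_k$ gives $\mathsf E[\x^\tran M\x]=\mathsf E[\x^\tran(\one+\f)]$. The first bound follows on $\mathcal E$.

Let $\y=\x-\x^*$. We view $\y(0)$ as an element of the Hilbert space of $\R^S$-valued random vectors with scalar product $(a,b)=\frac1n\mathsf E[a^\tran b]$ and norm $\|\cdot\|_*$. It has bounded norm. Time shifts form a unitary group which commutes with $M_S$. Let $\mathsf A_t$ be the average of the shifts over $[-t,0]$.

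For $t\in T\mathbb N$ we have $\log\x(0)-\log\x(-t)=-tM_S\mathsf A_t\y$ on $S$. By stationarity and the inequality $a\log(a/b)\ge a-b$,
$$
\mathsf E\Big[y_k(0)\log\frac{x_k(0)}{x_k(-t)}\Big]=\mathsf E\Big[x_k(0)\log\frac{x_k(0)}{x_k(-t)}\Big]\ge0 .
$$
Thus $(\y,M_S\mathsf A_t\y)\le0$, and
$$
\kappa\|\mathsf A_t\y\|_*^2\le\big((\mathsf A_t-1)\y,M_S\mathsf A_t\y\big)\le C_0\|\y\|_*\,\|\mathsf A_t^*(\mathsf A_t-1)\y\|_* .
$$
At frequency $\zeta$, the spectral multiplier of $\mathsf A_t^*(\mathsf A_t-1)$ is at most $C\min(|t\zeta|,|t\zeta|^{-1})$ in modulus. Its squares have a bounded sum over $t=2^jT$, $j\ge0$. Hence $\sum_j\|\mathsf A_{2^jT}\y\|_*^4\le C$. The terms are nonincreasing in $j$, so $\|\mathsf A_{2^jT}\y\|_*^2\le Cj^{-1/2}$.

Let $t_1=2^jT$ and $\eta\in(0,1)$, and denote averages over $[0,t_1]$ by a bar. Suppose that $x_k^*\ge2\eta$, $|\overline{y_k}|\le\eta$ and $\overline{x_k^2}\le1/\eta$. The inequality $x\le2\eta^{-2}(x\wedge1)+\eta^2x^2/2$ then gives $\overline{x_k\wedge1}\ge\eta^3/4$. By Markov's inequality, the second quantity in the lemma is at most
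$$
\frac1n\#\{k:0<x_k^*<2\eta\}+C\eta^{-2}j^{-1/2}+C\eta+e^{-\eta^3t_1/4}.
$$
Choose $\eta$ by Lemma \ref{lem:eq}, then $j$.
\end{proof}

We can now conclude. Choose $p\in(\phi,1]$ with $\alpha>(1+|\rho|)\sqrt p$, so that $|S|\le pn$ w.h.p. Let $j=\lceil\delta n\rceil$. We may assume $j\le|S|$.

Choose $m$ with $2\eps_m^2\le\delta/8$. By Lemma \ref{lem:window}, choose $t_1$ such that $2c_m^2\,\mathsf E\,\omega(\x\wedge1)\le\delta/8$. For any fixed $R\ge1$ and $\tau\ge mt_1$, Proposition \ref{prop:paths} then gives, w.h.p.,
$$
\mathsf E|\Psi^R(u,0)|_2^2\le\delta/4\qquad\text{for }mt_1\le u\le\tau .
$$
If $\eps\le\delta/(8C_1^2mt_1)$, we deduce
$$
\mathsf E\tr Q\le n\Big(C_1^2mt_1+\frac\delta{8\eps}\Big)\le\frac{n\delta}{4\eps}.
$$
By Jensen's inequality, $\mathsf E[j^2/(2\tr Q)]\ge2\eps j$. Now choose $R$, and then $\tau$, so that $\mathsf E\,e(0)\le\eps\delta/2$ for large $n$. The integrand in Lemma \ref{lem:metric} then has expectation at most $-\eps j/2$, for every $\f$ and every $\nu$.

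The integral of this integrand over one period is a continuous function on $\Gamma_{\f}$. Its Birkhoff sums therefore tend to $-\infty$ uniformly. So some iterate $g$ of $P$, in logarithmic coordinates on $S$, satisfies $\sup_{\Gamma_{\f}}\|\wedge^jDg\|<1$. By the theorem of Douady and Oesterl\'e \cite{DO}, a compact set with $g\Gamma=\Gamma$ on which this bound holds has Hausdorff dimension at most $j$. As $\delta$ is arbitrary, the proof is complete.\qed

\section{Instability: Proof of Theorems \ref{th:general}(2), \ref{th:seasonal}(2) and \ref{th:sine}}\label{sec:instab}

If $0\le\rho$ and $\alpha<1+\rho$, the constant solution $\x=\one$, for $\rr=M\one$, proves Theorem \ref{th:general}(2) by the elliptic law \cite{NO}. By Section \ref{sec:location}, the other statements only concern $\rho<0$. So let $\varrho=-\rho>0$. We treat two cases together:
\begin{itemize}
\item[(F)] $\x=\one$, $S=[n]$ and $p=1$;
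\item[(E)] $(\rho,\alpha,\mu)\in\mathcal A$, $\x=\x^*$, $S=S^*$ and $p=\phi$.
\end{itemize}
Put $N=|S|$ and $\sigma=\sqrt p/\alpha$. The standing hypothesis is $\sigma(1+\varrho)>1$. In both cases, w.h.p.\ $\langle\x^2\rangle\le C$.

\subsection{Succession matrices}
Cut $[n]$ into $L$ consecutive intervals whose sizes differ by at most one. We call them \emph{guilds}, and denote by $S_1,\dots,S_L$ their intersections with $S$. For $V\subset S$, let $\Theta_V=\exp(-T\diag(\x1_V)M_S)$. Define
$$
\Psi^{\rm g}=\Theta_{S_L}\cdots\Theta_{S_1},\qquad\Psi^{\rm s}=\Theta_{\{k_N\}}\cdots\Theta_{\{k_1\}},
$$
where $k_1<\dots<k_N$ are the elements of $S$. These matrices describe a year in which the guilds, respectively the species, are active one at a time.

\begin{prop}\label{prop:succ}
For all large $L$ and every fixed $T\ge L$, w.h.p.\ each of $\Psi^{\rm g}$ and $\Psi^{\rm s}$ has at least $n/L$ eigenvalues of modulus at least $1+1/L$.
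\end{prop}

Let $\Psi$ be either matrix. We study the subharmonic function
$$
u(w)=\frac1N\log|\det(I-w\Psi)|,\qquad w\in\mathbb C .
$$
If the proposition failed, $u$ would be almost harmonic in the unit disc. We show that its values near $0$ and near $-1$ are incompatible with this.

Below, $o_L(1)$ denotes a deterministic quantity that tends to $0$ as $L\to\infty$. Constants do not depend on $L$ or $T$ unless indicated. All estimates hold w.h.p.\ for fixed $T\ge L$ and $L$ large.

Write $B_S=B_<+B_=+B_>$ for the block lower, block diagonal and block upper parts with respect to the guilds. Let $W_<$ and $W_>$ be the strictly triangular parts of $W_S$. The season of guild $a$ changes only $\xi_{S_a}$, by the amount $-F_a(M_S\xi)_{S_a}$. For $\Psi^{\rm g}$,
$$
F_a=\int_0^Te^{-tD_aM_{S_a}}D_a\,dt=\big(I-e^{-TD_aM_{S_a}}\big)M_{S_a}^{-1},\qquad D_a=\diag(\x_{S_a}).
$$
For $\Psi^{\rm s}$, with $B_a'$ the strictly lower part of $B_{S_a}$,
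$$
F_a=\Omega_a'(I-B'_a\Omega_a')^{-1},\qquad\Omega'_a=\diag\Big(\int_0^{Tx_k}e^{-tM_{kk}}dt\Big)_{k\in S_a}.
$$
Let $F=\diag(F_1,\dots,F_L)$. It depends only on $\x$ and $B_=$. We claim that
\begin{equation}\label{eq:F}
F=\Omega\,(I+E),\qquad\Omega=\diag(1-e^{-Tx_k})_{k\in S},\qquad\|E\|\le CL^{-1/2}.
\end{equation}
For $\Psi^{\rm s}$ this follows directly from \eqref{eq:norms}. For $\Psi^{\rm g}$, put $X=TD_a$ and integrate upwards along the contour $\{1+te^{\pm3i\pi/4}:t\ge0\}$:
$$
e^{-XM_{S_a}}-e^{-X}=\frac1{2i\pi}\int e^\lambda(\lambda+X)^{-1}X\,B_{S_a}(\lambda+XM_{S_a})^{-1}d\lambda .
$$
On the contour and to its right, $|\lambda+x|\ge(1+x)/\sqrt2$ for all $x\ge0$. Since $\|B_{S_a}\|\le CL^{-1/2}$, the last resolvent is bounded there. Moreover $|x/(\lambda+x)|\le\sqrt2(1-e^{-x})$. This proves \eqref{eq:F}.

From \eqref{eq:F} and, in case (E), Lemma \ref{lem:eq}, we get
\begin{equation}\label{eq:F2}
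\|F\|\le1+o_L(1),\qquad|F-I|_2\le o_L(1),\qquad\tfrac1N\log|\det F|\ge-o_L(1).
\end{equation}
Composing the seasons gives $\Psi=I-(F^{-1}-B_<)^{-1}M_S$. As $FB_<$ is nilpotent,
\begin{equation}\label{eq:H}
\det(I-w\Psi)=\det\big(FH(w)\big),\quad H(w)=(1-w)F^{-1}+w(I-B_=)-B_<-wB_> .
\end{equation}
Let $H_0(w)=I-W_<-wW_>$. By \eqref{eq:norms} and \eqref{eq:F2},
\begin{equation}\label{eq:close}
\|FH(w)\|\le C(1+|w|),\qquad\sup_{|w|\le1}|FH(w)-H_0(w)|_2\le o_L(1).
\end{equation}
Finally,
\begin{equation}\label{eq:inv}
\|(I-FB_<)^{-1}\|\le C,\qquad\sup_{|t|\le2}\|(I-tW_<)^{-1}\|\le C .
\end{equation}
To see this, group consecutive guilds into a bounded number of intervals. By \eqref{eq:norms}, these can be taken so short that the corresponding diagonal blocks of $FB_<$ and $tW_<$ have norm at most $\frac12$. Forward substitution then gives \eqref{eq:inv}.

\subsection{The determinant near the origin}
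Let $\mathrm{Cat}_k$ be the Catalan numbers, and
$$
\Phi(\zeta)=-\sum_{k\ge1}\frac{\mathrm{Cat}_k}{2k}\,\zeta^k .
$$
This series has radius of convergence $\frac14$. Its generating function is classical:
\begin{equation}\label{eq:Phi}
\Phi\Big(\frac t{(1+t)^2}\Big)=\frac t2-\log(1+t),\qquad0\le t\le1 .
\end{equation}

\begin{lemme}\label{lem:origin}
There is $w_0>0$ such that w.h.p.\ $|u(w)-\operatorname{Re}\Phi(-\varrho\sigma^2w)|\le o_L(1)$ for all $|w|\le w_0$.
\end{lemme}

\begin{proof}
By \eqref{eq:inv}, for $w_0$ small, the matrices $FH(w)$ and $I-t(W_<+wW_>)$ and their inverses are bounded for $|w|\le w_0$ and $|t|\le2$. By \eqref{eq:close} and the Hoffman-Wielandt inequality, we may replace $u(w)$ by $\frac1N\log|\det H_0(w)|$.

The function $t\mapsto\frac1N\log\det(I-t(W_<+wW_>))$ is holomorphic in $|t|<2$, vanishes at $0$, and has bounded real part. So its Taylor coefficients $-\frac1{kN}\tr(W_<+wW_>)^k$ are $O(2^{-k})$, and it suffices to find their limits.

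For deterministic $S$, the leading terms of the expected trace are the closed walks that cross each edge of a tree once in each direction. Each edge contributes $w\rho/(\alpha^2n)$. So the expected normalized trace tends to $0$ for odd $k$, and to $\mathrm{Cat}_{k/2}(w\rho\sigma^2)^{k/2}$ for even $k$, when $|S|/n\to p$. Lemma \ref{lem:conc}, applied to all subsets $S$ and to each coefficient in $w$, extends this to our random $S$.
\end{proof}

\subsection{The determinant near $-1$}
The point $1$ lies inside the ellipse with semi-axes $\sigma(1+\varrho)$ and $\sigma(1-\varrho)$. The integral of $\log|1-z|$ against the uniform law on this ellipse is
$$
\mathcal U=\log\sigma+\frac1{2\sigma^2(1+\varrho)}-\frac12 .
$$

\begin{lemme}\label{lem:minus}
For every $\delta>0$, all large $L$ and every fixed $T\ge L$, w.h.p.\ there is $w\in[-1,-1+1/L]$ with $u(w)\ge\mathcal U-\delta$.
\end{lemme}

\begin{proof}
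It suffices to obtain $\mathcal U-C\delta$, for $\delta<1$. We choose, in this order, small numbers $\gamma,\eps,\eta$ and a large $L$. Put $k=\lceil\eps n\rceil$, and let $L'\le L$ be the number of nonempty sets $S_a$.

\smallskip\noindent\emph{Step 1: all but the $k$ smallest singular values.}
Let $\ell_\eta(X)=\frac1N\sum_i\log(s_i(X)\vee\eta)$. For deterministic $S$, the matrix $W_<-W_>$ is elliptic with correlation $+\varrho$, up to a negligible diagonal. By Weyl's inequality, $\ell_\eta(X)\ge\frac1N\sum_i\log(|\lambda_i(X)|\vee\eta)$. The elliptic law thus gives $\ell_\eta(H_0(-1))\ge\mathcal U-o(1)$ w.h.p. Lemma \ref{lem:conc} extends this to our random $S$.

By \eqref{eq:close}, if $L$ is large in terms of $\eta$ and $\delta$, then $\ell_\eta(FH(w))\ge\mathcal U-\delta$ for all $w\in[-1,-1+1/L]$. If $s_{N-k}(FH(w))<\eta$, we would have $\ell_\eta(FH(w))\le\log C+\eps\log\eta$. This is impossible when $\eta$ is small in terms of $\eps$. Therefore
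$$
\sum_{L'<i\le N-k}\log s_i(FH(w))\ge N(\mathcal U-\delta)-(k+L')\log C .
$$
Since $s_i(H)\ge s_i(FH)/\|F\|$, we get, for $\eps$ small and $L$ large,
\begin{equation}\label{eq:sing}
\sum_{L'<i\le N-k}\log s_i(H(w))\ge N(\mathcal U-2\delta).
\end{equation}

\smallskip\noindent\emph{Step 2: a large minor.}
Let $O$ be a block diagonal orthogonal matrix, chosen as a measurable function of $\x$, whose block $a$ has first column $\x_{S_a}/\|\x_{S_a}\|$. Let $J_0$ index these $L'$ columns, and put $Y(w)=H(w)O$.

Let $v(w)$ be the Gram determinant of the columns of $Y(w)$ indexed by $J_0$. It is a polynomial of degree at most $2L$ in the real variable $w$. By \eqref{eq:inv}, $\|H(0)^{-1}\|\le C$, so $v(0)\ge C^{-2L}$. Fix a set $\mathcal W$ of $2L+1$ points in $[-1,-1+1/L]$. By Lagrange interpolation, some $w\in\mathcal W$ has $v(w)\ge c_L>0$.

For this $w$, let $\Pi$ project onto the orthogonal complement of those $L'$ columns. The Cauchy-Binet formula, and the fact that $Y-\Pi Y$ has rank $L'$, give
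$$
\sum_{\substack{|I|=|J|=N-k\\ J\supset J_0}}(\det Y_{IJ})^2\ \ge\ v(w)\prod_{i\le N-k-L'}s_i(\Pi Y)^2\ \ge\ v(w)\prod_{L'<i\le N-k}s_i(H(w))^2 .
$$
The sum has at most $\binom nk^2$ terms. By \eqref{eq:sing}, for $\eps$ small, one of these minors satisfies $|\det Y_{IJ}|\ge e^{N(\mathcal U-3\delta)}$.

Let $\mathcal B$ be the set of pairs $(B,\x)$ for which $F$ is invertible and
$$
|\det Y(w)|<e^{-\delta n}|\det Y(w)_{IJ}|
$$
for some $w\in\mathcal W$ and some $I,J$ as in the sum. In view of \eqref{eq:F2} and \eqref{eq:H}, it remains to show that $\PP((B,\x)\in\mathcal B)\to0$.

\smallskip\noindent\emph{Step 3: a deterministic vector $\x$.}
For $\gamma^2<(1-\varrho)/\alpha^2$, we can write $B=B'+\gamma G/\sqrt n$, where $G$ has i.i.d.\ $\mathcal N(0,1)$ entries and is independent of $B'$. Fix a vector $\x\ge0$ with support $S$. Consider the space of matrices supported on the blocks $S_a\times S_b$, $a\ne b$, each block annihilating $\x_{S_b}$. Let $\Pi_{\x}$ be the orthogonal projection onto this space, and $G^\perp=G-\Pi_{\x}G$. We claim that for $\eps$ small in terms of $\delta$ and $\gamma$, for $L\ge3/\eps$ and $n$ large,
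\begin{equation}\label{eq:small}
\PP\big((B,\x)\in\mathcal B\mid B',G^\perp\big)\le e^{-\delta n/4},
\end{equation}
uniformly in $\x$, $B'$ and $G^\perp$.

Under this conditioning, $F$ is fixed. The entries $Y_{ij}$ with $j\notin J_0$ and $i,j$ in different guilds are independent Gaussian variables, with standard deviation at least $\gamma/(2\sqrt n)$. The other entries are fixed.

Fix $w,I,J$. The sets $S\setminus I$ and $S\setminus J$ have $k$ elements, and a guild has at most $k/2$. By Hall's theorem, they can be matched so that the two members of each pair lie in different guilds. Split the guilds at random into two classes. A given pair has its row in the first class and its column in the second with probability $\frac14$. So at least a quarter of the pairs form a square block $I_1\times J_1$ which meets no diagonal block. Repeating this on the remaining pairs gives square blocks $I_j\times J_j$ of sizes $k_j$, with $\sum_jk_j=k$ and
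$$
\prod_jk_j^{k_j}\ge\prod_{i=1}^k\frac i4\ge\Big(\frac k{4e}\Big)^k .
$$

Taking successive Schur complements, we get $|\det Y/\det Y_{IJ}|=\prod_j|\det(X_j+G_j)|$. Here $G_j$ is an i.i.d.\ Gaussian part of the block $I_j\times J_j$, of variance $\gamma^2/(4n)$, and $X_j$ is independent of $G_j,G_{j+1},\dots$

For a fixed matrix $X_j$, write $|\det(X_j+G_j)|$ as the product of the distances from each row to the span of the previous ones. A shifted standard Gaussian vector in $\R^i$ is stochastically longer than a centered one, whose length $\chi_i$ satisfies $\E\chi_i^{-1/2}\le Ci^{-1/4}$. Hence $\E|\det(X_j+G_j)|^{-1/2}\le(Cn/(\gamma^2k_j))^{k_j/4}$. By Markov's inequality and a union bound, the left side of \eqref{eq:small} is at most
$$
(2L+1)\binom nk^2e^{-\delta n/2}\Big(\frac{Cn}{\gamma^2k}\Big)^{k/4}.
$$
This proves \eqref{eq:small}, and the lemma in case (F).

\smallskip\noindent\emph{Step 4: the equilibrium $\x^*$.}
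Let $\gamma\le\kappa/36$ and $M'=I-B'$. W.h.p.\ $\|M'\|\le C_0+3\gamma$ and $\y^\tran M'\y\ge(\kappa-3\gamma)\|\y\|^2$ for all $\y$. We condition on such a $B'$. Whenever $\|G\|\le15\sqrt n$, the problem \eqref{eq:LCP} has a unique solution $\x^*$, and
$$
|\log\det M_S-\log\det M'_S|\le C_2\gamma n\quad\text{for all }S,
$$
with $C_2$ independent of $\gamma$.

Let $p_{\x}$ be the density of the Gaussian vector $M_S\x$. We apply the Kac-Rice formula \cite[Chapter 6]{AW} to each equation $M_S\x=\one$; here it is just the coarea formula on the manifold $\{(G,\x):M_S\x=\one\}$. For measurable $\Xi\ge0$ vanishing when $\|G\|>15\sqrt n$, it gives
$$
\E\,\Xi(G,\x^*)=\sum_{S\ne\emptyset}\int_{(0,\infty)^S}\E\big[\Xi(G,\x)\,1_{h(\x)\le0}\det M_S\ \big|\ M_S\x=\one\big]\,p_{\x}(\one)\,d\x .
$$
Both $M_S\x$ and $h(\x)$ are functions of $G^\perp$. So, under the conditioning, $\Pi_{\x}G$ keeps its law and remains independent of $G^\perp$. Moreover $\|\Pi_{\x}X\|\le2\|X\|$ for every matrix $X$. Set
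$$
\mathcal Z=\sum_{S\ne\emptyset}\det M'_S\int_{(0,\infty)^S}\PP\big(h(\x)\le0,\ \|G^\perp\|\le9\sqrt n\ \big|\ M_S\x=\one\big)\,p_{\x}(\one)\,d\x .
$$
Since $\|G\|\le3\sqrt n$ implies $\|G^\perp\|\le9\sqrt n$, the bound \eqref{eq:small} gives
$$
\PP\big((B,\x^*)\in\mathcal B,\ \|G\|\le3\sqrt n\big)\le e^{C_2\gamma n-\delta n/4}\,\mathcal Z .
$$
On the other hand, $\|\Pi_{\x}G\|\le6\sqrt n$ with probability at least $\frac12$. Together with $\|G^\perp\|\le9\sqrt n$, this forces $\|G\|\le15\sqrt n$. Taking $\Xi=1_{\|G\|\le15\sqrt n}$ thus gives $1\ge\frac12e^{-C_2\gamma n}\mathcal Z$. Hence
$$
\PP((B,\x^*)\in\mathcal B)\le2e^{(2C_2\gamma-\delta/4)n}+o(1),
$$
which tends to $0$ if $\gamma<\delta/(16C_2)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:succ}}
Suppose the proposition fails for one of the two matrices along a sequence $L\to\infty$, with periods $T\ge L$. For each such $L$, we can pick a large $n$ and a realization for which $\Psi$ has fewer than $n/L$ eigenvalues of modulus at least $1+1/L$. We can also require $N\ge pn/2$, the bounds \eqref{eq:close}, and the conclusions of Lemmas \ref{lem:origin} and \ref{lem:minus} with errors tending to $0$. Call $u_L$ the corresponding function $u$.

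The functions $u_L$ are subharmonic, vanish at $0$, and are at most $\log(C(1+|w|))$. By \cite[Theorem 4.1.9]{Hor}, a subsequence converges in $L^1_{\rm loc}(\mathbb C)$ to a subharmonic function $u_\infty$, and $\limsup_L\sup_{\mathcal C}u_L\le\sup_{\mathcal C}u_\infty$ for every compact set $\mathcal C$. By Lemma \ref{lem:minus} and upper semicontinuity,
$$
u_\infty(-1)\ge\mathcal U .
$$

The determinant has fewer than $n/L$ zeros in the disc $|w|\le(1+1/L)^{-1}$. So $u_\infty$ is harmonic in the open unit disc. By Lemma \ref{lem:origin}, it equals $\operatorname{Re}\Phi(-\varrho\sigma^2w)$ near $0$. This forces $\varrho\sigma^2\le\frac14$, and the equality extends to the whole disc. A segment is not thin at its endpoints \cite[Theorem 3.8.3]{Ran}, so
$$
u_\infty(-1)=\limsup_{w\downarrow-1}u_\infty(w)=\Phi(\varrho\sigma^2).
$$

Write $\varrho\sigma^2=t/(1+t)^2$ with $t\in(0,1]$. The hypothesis $\sigma(1+\varrho)>1$ says that $t>\varrho$. By \eqref{eq:Phi},
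$$
2\big(\mathcal U-\Phi(\varrho\sigma^2)\big)=\log\frac t\varrho+\frac{\varrho(1+t)^2}{t(1+\varrho)}-1-t=\int_\varrho^t\frac{(1-v)(v-\varrho)}{(1+\varrho)v^2}\,dv>0 .
$$
This is a contradiction.\qed

\subsection{Proof of Theorems \ref{th:general}(2) and \ref{th:seasonal}(2)}
Fix $L$ as in Proposition \ref{prop:succ}, and take $T=L$. Constants may now depend on $L$. Let $\chi_a\ge0$ be smooth and $T$-periodic, with mean $1$ and support in $(a-1,a)+T\mathbb Z$. For $k$ in guild $a$, put
$$
x_k^\theta(t)=x_k\big(\theta+(1-\theta)\chi_a(t)\big).
$$
Let $\Psi_\theta$ be the propagator of \eqref{eq:lin} over $[0,T]$ along $\x^\theta$. It is an entire function of $\theta$, and $\Psi_0=\Psi^{\rm g}$. The path $\x^0$ is not a solution, since its components vanish out of season. We need to pass to some $\theta>0$ that is bounded below independently of $n$.

The function
$$
g(\theta)=\frac1n\sum_i\log^+|\lambda_i(\Psi_\theta)|
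$$
is continuous. It is subharmonic, because $ng$ is the largest of the logarithms of the spectral radii of the matrices $\wedge^j\Psi_\theta$, $j\ge0$ \cite[Theorem 6.4.2]{Ran}. For $|\theta|\le1$, the generator has Frobenius norm at most $C\sqrt n$, so
\begin{equation}\label{eq:wedge}
\log\|\wedge^j\Psi_\theta\|\le C\sqrt{jn}.
\end{equation}
In particular $g\le C$ on the unit disc. By Proposition \ref{prop:succ}, w.h.p.\ $g(0)\ge2c_1$ for a constant $c_1>0$.

In the unit disc slit along $[\theta_1,1]$, the harmonic measure of the circle seen from $0$ tends to $0$ as $\theta_1\to0$. Choose $\theta_1>0$ so that it is at most $c_1/C$. The two-constants theorem \cite[Theorem 4.3.7]{Ran} then provides $\theta\in[\theta_1,1]$ with $g(\theta)\ge c_1$.

In case (F), $\x^\theta$ is a bounded positive periodic solution of \eqref{eq:LV} in the environment $r_k=\dot x_k^\theta/x_k^\theta+(M\x^\theta)_k$. Its expansion rate is at least $c_1n/T$. This proves Theorem \ref{th:general}(2).

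In case (E), set, for $k$ in guild $a$,
$$
f_k=\frac d{dt}\log\big(\theta+(1-\theta)\chi_a\big)+\big(M(\x^\theta-\x^*)\big)_k .
$$
This forcing has mean zero. Since $\theta\ge\theta_1$, it belongs to $\mathcal F_n(T,K)$ for a constant $K$. As $(M\x^*)_k=1$ on $S^*$, the path $\x^\theta$ solves the forced system.

If $j$ of its multipliers lie outside the closed unit disc, \eqref{eq:wedge} gives $c_1n\le C\sqrt{jn}$, so $j\ge cn$. The local unstable manifold has dimension $j$. Its points have backward orbits that are relatively compact in $\mathcal X$, so they belong to $\Gamma_{\f}$.\qed

\subsection{Proof of Theorem \ref{th:sine}}
Take $T_0=L$ as in Proposition \ref{prop:succ}, case (E), and $T\ge T_0$. Fix $n$ and a realization for which Propositions \ref{prop:attr} and \ref{prop:succ} hold. We let $\Lambda\to\infty$.

Let $\chi_k$ be the function $\exp(\int_0^tf_k)$, normalized to have integral $1$ over a period. It concentrates at $t_k=T(k/n+1/4)$. The intervals of length $T/n$ centered at $t_1,\dots,t_n$ form one period, and the mass of $\chi_k$ outside its own interval tends to $0$.

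By Proposition \ref{prop:attr}, $T$-periodic solutions in $\mathcal X$ exist, and each has support $S^*$ and mean $\x^*$. For $k\in S^*$, the derivative of $\log(x_k/\chi_k)$ is $h_k(\x(t))$. Its oscillation is therefore at most $T(1+\sum_\ell|M_{k\ell}|x_\ell^*)$. So $x_k/\chi_k$ is bounded above and below, uniformly in $\Lambda$ and in the periodic solution.

On the $k$th interval, the generator of \eqref{eq:lin} thus reduces to its $k$th row, up to an error that tends to $0$ in $L^1$. Also the integral of $x_k$ over this interval tends to $Tx_k^*$. Hence the propagator over the period converges to $\Psi^{\rm s}$, uniformly over periodic solutions. For large $\Lambda$, each of them has at least $n/L$ multipliers outside the closed unit disc.

Let $\x$ and $\x'$ be two periodic solutions. Then $M_{S^*}^{-1}(\log\x-\log\x')$ is a periodic solution of \eqref{eq:lin}, with each $x_k$ replaced by the logarithmic mean of $x_k$ and $x'_k$. This mean is also comparable to $\chi_k$. So the propagator approaches a compact family of matrices of the form $\Psi^{\rm s}$, built from positive vectors in place of $\x^*$. For each of them, $\det(I-\Psi^{\rm s})=\det F\det M_{S^*}\ne0$. Hence $\x=\x'$ for large $\Lambda$.

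These conclusions hold for all $\Lambda$ above a finite random level. Choose a deterministic $\Lambda_n$ which exceeds this level w.h.p. The bound on the dimension follows as in the previous proof.

Finally, a positive initial condition can only converge to a fixed point of $P$ lying in $\Gamma_{\f}$, hence to the one just found. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, its orbit then enters a $C^1$ manifold of positive codimension. As $P$ is a local diffeomorphism, such initial conditions form a null set.\qed

\appendix

\section{Proof of Proposition \ref{prop:attr}}\label{app:attr}

We use an average Lyapunov function, as in \cite{HS,Sch}. See \cite{RO} for related results with white noise in place of seasons.

Almost surely $h_k(\x^*)<0$ for all $k\notin S^*$. Indeed, for each fixed nonempty $S$ and $k\notin S$, the variable $h_k(M_S^{-1}\one)$ is a nondegenerate Gaussian given $B_S$.

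On $\mathcal E$, the total abundance $\Sigma=\sum_kx_k$ satisfies $\dot\Sigma\le(1+\|\f\|_\infty)\Sigma-\kappa\Sigma^2/n$. So a compact simplex $\mathcal K$ is forward invariant and absorbs bounded sets. Let $\bar\x(\y)$ be the average over $[0,T]$ of the solution started at $\y$. Then
$$
(P\y)_k=y_k\exp\big(Th_k(\bar\x(\y))\big).
$$

Let $\nu$ be an ergodic measure on $\mathcal K$, and $\x_\nu=\int\bar\x\,d\nu$. For each $k$, either $y_k=0$ almost surely or $y_k>0$ almost surely. In the second case, the ergodic theorem and Poincar\'e recurrence give $h_k(\x_\nu)=0$. Thus $\x_\nu^\tran h(\x_\nu)=0$, and by \eqref{eq:LCP},
\begin{equation}\label{eq:avg}
(\x^*)^\tran h(\x_\nu)=(\x^*-\x_\nu)^\tran\big(h(\x^*)+M(\x^*-\x_\nu)\big)\ge\kappa\|\x^*-\x_\nu\|^2 .
\end{equation}

Let $V(\y)=\prod_{k\in S^*}y_k^{x_k^*}$. Then $V\circ P=e^gV$, where $g=T(\x^*)^\tran h(\bar\x)$ is continuous on $\mathcal K$. By \eqref{eq:avg}, $g$ has positive integral for every invariant measure on $\{V=0\}$. Hence there are $m$ and $\eps>0$ such that $V\circ P^m\ge2V$ on $\mathcal K\cap\{V\le\eps\}$. Also $V\circ P\ge cV$ on $\mathcal K$, for some $c\in(0,1)$.

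So every compact subset of $\mathcal X$ eventually enters, and stays in, the compact set $\mathcal K\cap\{V\ge c^{2m}\eps\}\subset\mathcal X$. Its $\omega$-limit set is the required attractor $\Gamma_{\f}$.

For an ergodic measure on $\Gamma_{\f}$ we have $\int g\,d\nu=0$, so $\x_\nu=\x^*$ by \eqref{eq:avg}. Therefore time averages converge to $\x^*$ along every orbit in $\mathcal X$, and uniformly on $\Gamma_{\f}$. For $k\notin S^*$, some iterate of $P$ then at least halves $y_k$ on $\Gamma_{\f}$. Since $P\Gamma_{\f}=\Gamma_{\f}$, we get $y_k=0$ there.

Finally, in logarithmic coordinates $P$ is a continuous map of $\R^{S^*}$ with a compact set that absorbs every compact set. Such a map has a fixed point, by Browder's theorem \cite[Section 2.6]{Hale}.\qed

\section{Proof of Lemma \ref{lem:eq}}\label{app:eq}

Let $\x$ and $\x'$ solve \eqref{eq:LCP} for two matrices $M,M'$ and two growth vectors $\rr,\rr'$ in place of $\one$. Complementarity gives $(\x-\x')^\tran(h-h')\ge0$. So, if $M$ satisfies the bounds of $\mathcal E$,
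\begin{equation}\label{eq:lip}
\kappa\|\x-\x'\|\le\|\rr-\rr'\|+\|(M-M')\x'\| .
\end{equation}
On $\mathcal E$ we also have $\sqrt n/C_0\le\|\x^*\|\le\sqrt n/\kappa$; the lower bound comes from $M\x^*\ge\one$.

Note that $(\rho,\alpha,0)\in\mathcal A$, and that $\x^*$ solves the problem with $\mu=0$ and constant growth rate $\lambda=1+\mu\langle\x^*\rangle$. Since $\x^*\ne0$, we have $\lambda>0$. So $\x^*$ is $\lambda$ times the equilibrium for $\mu=0$, and the norm bounds give $\lambda\ge c$. We may therefore assume $\mu=0$.

By \cite[Theorem 3]{GHN}, the empirical measure of $\x^*$ converges weakly, in probability, to the law of $b(Z+\Delta)_+$ for a constant $b>0$. The diagonal entries of $A$ have variance $1+\rho$ in that paper. By \eqref{eq:lip}, this makes no difference.

We now control small abundances. Let $\x^{(k)}$ be the equilibrium without species $k$. It is defined on an event which contains $\mathcal E$ and depends only on the corresponding submatrix. Given this submatrix, $h_k(\x^{(k)})$ is Gaussian, with variance $\|\x^{(k)}\|^2/(\alpha^2n)\ge c$.

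If $x_k^*>0$, then $h_k(\x^*)=0$. Moreover \eqref{eq:lip}, applied to the other species, gives $\|\x^*-\x^{(k)}\|\le Cx_k^*$. Hence $|h_k(\x^{(k)})|\le Cx_k^*$, and
$$
\PP(\mathcal E,\ 0<x_k^*\le\eta)\le C\eta\qquad\text{for all }\eta>0 .
$$
For a nonnegative nonincreasing function $\psi$, it follows that
$$
\E\Big[1_{\mathcal E}\,\frac1n\sum_{k:\,0<x_k^*\le\eta}\psi(x_k^*)\Big]\le C\int_0^\eta\psi .
$$
Together with weak convergence, this yields
$$
\frac1n\sum_{k\in S^*}\psi(x_k^*)\longrightarrow\E\big[\psi(b(Z+\Delta));\,Z+\Delta>0\big]
$$
in probability, for $\psi=1$ and for $\psi(x)=|\log(1-e^{-t_0x})|$. The first limit is $\phi$. The second tends to $0$ as $t_0\to\infty$.\qed

\end{document}
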